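\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{A Short Proof of the Convergence and Partition Theorems for Nonnegative Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Huang and Qi proved that the spectral radius of a nonnegative tensor is the largest of the spectral radii of its weakly irreducible blocks, and that on each block a shifted power method converges R-linearly from every positive starting vector. We give a short proof which assumes no Perron-Frobenius theory and no fixed point theorem. The arithmetic-geometric mean inequality shows that, for a weakly primitive tensor, an iterate of the power map shrinks all Hilbert distances from any given point by a factor depending only on that point. This one estimate yields the existence of a positive eigenvector, its uniqueness up to scale, and a convergence factor independent of the starting vector. The partition theorem then follows by a limiting argument.

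\vspace{3mm}
\noindent{\bf Key words:} Nonnegative tensor, spectral radius, weak irreducibility, power method, pointwise contraction

\vspace{3mm}
\noindent{\bf AMS subject classifications:} 15A18; 15A69; 47H09; 65F15
\end{abstract}

\section{Introduction}

The Perron-Frobenius theorem has been extended to irreducible nonnegative tensors by Chang, Pearson and Zhang \cite{cpz}, to weakly irreducible ones by Friedland, Gaubert and Han \cite{fgh}, and, in its weak form, to all nonnegative tensors by Yang and Yang \cite{yy}. A power method and its shifted version were proposed in \cite{nqz} and \cite{lzi}. Hu, Huang and Qi \cite{hhq} showed how to compute the spectral radius of an arbitrary nonnegative tensor. Their main result, \cite[Theorem 5.4]{hhq}, combines the global R-linear convergence of the shifted method for weakly irreducible tensors \cite[Theorems 4.1 and 4.2]{hhq} with a partition into weakly irreducible blocks \cite[Theorems 5.2 and 5.3]{hhq}.

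Their proof rests on nonlinear Perron-Frobenius theory. The positive eigenvector comes, through \cite{fgh}, from a theorem of Gaubert and Gunawardena \cite{gg}. Uniqueness, convergence and the rate come from three results of Nussbaum \cite[Theorem 2.5, Corollary 2.5 and Theorem 2.7]{n}, and the partition step uses two results of \cite{yy}. Linear convergence was later derived for wider classes of maps by Gautier, Tudisco and Hein \cite{gth} and by Lins \cite{lins}, again within that theory. Here we prove all five theorems of \cite{hhq} named above from the convexity of the exponential function and compactness in $\mathbb R^n$.

Section 2 contains the one estimate that we need. In Section 3, we apply it at the vector of all ones to see that a certain residual has a minimizer, and then at the minimizer to get existence, uniqueness and the rate of convergence. In Section 4, we pass to general nonnegative tensors and reach the main result, Theorem \ref{main}. Section 5 concludes the paper.

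\medskip
We use the following notation. Throughout, $T=(T_{i_1\ldots i_m})$ is a nonnegative tensor of order $m\ge2$ with indices in $[n]:=\{1,\ldots,n\}$. Put
\[
(Tx^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^nT_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[p]}:=(x_1^p,\ldots,x_n^p)^{\top}.
\]
An eigenpair of $T$ is a solution $(\lambda,x)\in\mathbb C\times(\mathbb C^n\setminus\{0\})$ of $Tx^{m-1}=\lambda x^{[m-1]}$. The set of eigenvalues is $\sigma(T)$, and the spectral radius $\rho(T)$ is the supremum of their moduli. For nonempty $I\subseteq[n]$, the induced tensor $T_I$ consists of the entries with all indices in $I$, and $x(I)$ is the restriction of $x$ to $I$. The identity tensor is $E$, so that $Ex^{m-1}=x^{[m-1]}$. Inequalities, logarithms and moduli of vectors are taken entrywise. We write $e$ for the vector of all ones and $\Delta_n:=\{x>0\mid e^{\top}x=1\}$. Finally, the power map of $T$ is
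\[
F(x):=(Tx^{m-1})^{[\frac1{m-1}]},\qquad x\ge0.
\]
It is continuous and satisfies $F(tx)=tF(x)$ for $t>0$. Its $k$-th iterate is $F^k$.

\section{A pointwise contraction property of weakly primitive tensors}

In this section, we compare $F$ with a stochastic matrix in logarithmic coordinates. We begin with the classes of tensors involved, which come from \cite{fgh,hhq}.

\begin{Definition}
Let $G(T)$ be the matrix whose $(i,j)$ entry is the sum of those $T_{ii_2\ldots i_m}$ for which $j\in\{i_2,\ldots,i_m\}$. The tensor $T$ is
\begin{itemize}
\item \emph{strictly nonnegative} if $G(T)$ has no zero row, that is, if $F(x)>0$ for all $x>0$;
\item \emph{weakly irreducible} if $n=1$ or $G(T)$ is irreducible;
\item \emph{weakly primitive} if $G(T)^M>0$ for some integer $M\ge1$.
\end{itemize}
\end{Definition}

A weakly primitive tensor is strictly nonnegative, as is a weakly irreducible tensor with $n\ge2$. In the latter case the digraph of $G(T+E)$ is strongly connected and has a loop at every vertex, so
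\begin{equation}\label{shift}
G(T+E)^{n-1}>0.
\end{equation}

For $z\in\mathbb R^n$, let $\osc z:=\max z-\min z$. Hilbert's projective metric is
\[
d(x,y):=\osc(\log x-\log y),\qquad x,y>0.
\]
It is symmetric, satisfies the triangle inequality, is unchanged by rescaling $x$ or $y$, and vanishes exactly when $x$ and $y$ are proportional. If $x,y\in\Delta_n$, then $0$ lies between the smallest and the largest entry of $\log x-\log y$. Hence
\begin{equation}\label{coord}
|\log x_i-\log y_i|\le d(x,y)\qquad(x,y\in\Delta_n,\ i\in[n]).
\end{equation}
Thus convergence in $d$ on $\Delta_n$ implies ordinary convergence. Taking $y=e/n$, we also see that the sets $\{x\in\Delta_n\mid d(x,e)\le r\}$ stay away from the boundary of the simplex and are compact.

Let $T$ be strictly nonnegative and $y>0$. Define weights $w$ and a matrix $P(y)$ by
\[
w_{ii_2\ldots i_m}:=\frac{T_{ii_2\ldots i_m}y_{i_2}\cdots y_{i_m}}{(Ty^{m-1})_i},\qquad
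(P(y)z)_i:=\sum_{i_2,\ldots,i_m}w_{ii_2\ldots i_m}\frac{z_{i_2}+\cdots+z_{i_m}}{m-1}.
\]
For each $i$ the weights sum to one. So $P(y)$ is row stochastic, and its positive entries are in the same positions as those of $G(T)$. Also $P(ty)=P(y)$ for $t>0$.

\begin{Lemma}\label{key}
Suppose that $n\ge2$ and $G(T)^M>0$. For $y>0$, put
\[
Q(y):=P(F^{M-1}(y))\cdots P(F(y))P(y),\qquad \theta(y):=1-\min_{i,j}Q(y)_{ij}.
\]
Then $0<\theta(y)<1$, and for every $x>0$,
\[
d(F(x),F(y))\le d(x,y),\qquad d(F^M(x),F^M(y))\le\theta(y)\,d(x,y).
\]
\end{Lemma}

\begin{proof}
The matrix $Q(y)$ is row stochastic and has the sign pattern of $G(T)^M$. Its least entry therefore lies in $(0,1/n]$, and $0<\theta(y)<1$. With $z:=\log x-\log y$, we have
\[
\left(\frac{F_i(x)}{F_i(y)}\right)^{m-1}=\sum_{i_2,\ldots,i_m}w_{ii_2\ldots i_m}\exp(z_{i_2}+\cdots+z_{i_m}).
\]
This weighted arithmetic mean is at least the corresponding geometric mean, and at most $\exp((m-1)\max z)$. Taking logarithms gives
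\begin{equation}\label{sandwich}
P(y)z\ \le\ \log F(x)-\log F(y)\ \le\ (\max z)\,e.
\end{equation}
Since $P(y)z\ge(\min z)e$, the first inequality of the lemma follows.

Nonnegative matrices preserve order. So, applying \eqref{sandwich} to the pairs $F^k(x),F^k(y)$ for $k=0,\ldots,M-1$, we obtain
\[
Q(y)z\ \le\ \log F^M(x)-\log F^M(y)\ \le\ (\max z)\,e.
\]
Keeping only a term in which $z_j$ is largest, we get
\[
(Q(y)z)_i-\min z=\sum_jQ(y)_{ij}(z_j-\min z)\ge(1-\theta(y))\osc z.
\]
Hence all entries of $\log F^M(x)-\log F^M(y)$ lie between $\min z+(1-\theta(y))\osc z$ and $\max z$. This interval has length $\theta(y)\osc z$.
\end{proof}

What matters is that $\theta(y)$ does not involve $x$; thus $F^M$ is a \emph{pointwise contraction}, a notion going back to Belluce and Kirk \cite{bk}. The dependence on $y$ cannot be removed in general. So Birkhoff's proof of Perron's theorem by the Banach contraction principle \cite{b} does not carry over.

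\begin{Example}\label{ex}
Let $m=n=3$, let $T_{111}=T_{112}=T_{221}=T_{223}=T_{332}=T_{333}=1$, and let the other entries be zero. Then $G(T)^2>0$, and $F$ fixes every $(a,0,b)^{\top}\ge0$. For $x=(2,\varepsilon,1)^{\top}$ and $y=(1,\varepsilon,1)^{\top}$ we have $d(x,y)=\log2$. For each fixed $k$, continuity gives
\[
d(F^k(x),F^k(y))\ge\log\frac{F^k(x)_1\,F^k(y)_3}{F^k(y)_1\,F^k(x)_3}\longrightarrow\log2\qquad(\varepsilon\downarrow0).
\]
Hence no iterate of $F$ has a Lipschitz constant less than one.
\end{Example}

\begin{Remark}
The ingredients of Lemma \ref{key} have a history. Akian and Gaubert \cite{ag} studied convex monotone maps through their stochastic tangent matrices, and the lower bound in \eqref{sandwich} is such a tangent inequality. The last step is the Markov-Doeblin estimate for a positive stochastic matrix. The closest analogues of the lemma that we know concern value iteration in Markov decision processes; see \cite{sf}, and \cite{mop} for a unique optimal policy with an irreducible aperiodic chain. Cao and Wang \cite{cw} use the logarithmic Jacobian, which here is $P(y)$, under a contraction bound uniform in $y$. Such a bound fails in Example \ref{ex}.
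\end{Remark}

\section{The positive eigenvector and the power method for weakly irreducible tensors}

In this section, we derive the Perron-Frobenius theorem and the convergence of the power method together. For $x>0$, write
\[
\alpha_T(x):=\max_i\frac{(Tx^{m-1})_i}{x_i^{m-1}},\qquad \beta_T(x):=\min_i\frac{(Tx^{m-1})_i}{x_i^{m-1}}.
\]
The method of \cite[Algorithm 4.1]{hhq}, defined for strictly nonnegative $T$, reads as follows.

\begin{Algorithm}\label{algo}
(Power method)
\begin{description}
\item[Step 0] Take any $x^{(0)}>0$ and set $k:=0$.
\item[Step 1] Set $x^{(k+1)}:=F(x^{(k)})/e^{\top}F(x^{(k)})$.
\item[Step 2] Stop if $\alpha_T(x^{(k)})=\beta_T(x^{(k)})$. If not, increase $k$ by one and return to Step 1.
\end{description}
\end{Algorithm}

The algorithm stops only at an eigenvector, after which Step 1 would keep returning the same vector. So we may regard $\{x^{(k)}\}$ as an infinite sequence.

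\begin{Theorem}\label{prim}
Suppose that $n\ge2$ and $G(T)^M>0$. Then $T$ has exactly one eigenvector $x^*$ in $\Delta_n$. The number $\theta:=1-\min_{i,j}[P(x^*)^M]_{ij}$ lies in $(0,1)$, and for every $x^{(0)}>0$ and $k\ge0$, Algorithm \ref{algo} satisfies
\begin{equation}\label{rate}
d(x^{(k)},x^*)\le\theta^{\lfloor k/M\rfloor}d(x^{(0)},x^*)\le\theta^{\frac kM-1}d(x^{(0)},x^*).
\end{equation}
In particular, $x^{(k)}\to x^*$.
\end{Theorem}

\begin{proof}
The residual $g(x):=d(F(x),x)$ is continuous and scale invariant on the positive vectors, and its zeros are the positive eigenvectors of $T$. By the first inequality of Lemma \ref{key} and the triangle inequality, $d(F^M(x),x)\le Mg(x)$. The second inequality, with $y=e$, then gives
\begin{align*}
d(x,e)&\le d(x,F^M(x))+d(F^M(x),F^M(e))+d(F^M(e),e)\\
&\le Mg(x)+\theta(e)\,d(x,e)+Mg(e).
\end{align*}
As $\theta(e)<1$, it follows that $g(x)\to\infty$ when $d(x,e)\to\infty$. So $g$ attains its minimum at some $x^*\in\Delta_n$. Lemma \ref{key} with $y=x^*$ yields
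\[
g(x^*)\le g(F^M(x^*))=d\big(F^M(F(x^*)),F^M(x^*)\big)\le\theta(x^*)\,g(x^*).
\]
Therefore $g(x^*)=0$, and $x^*$ is an eigenvector.

Every $F^k(x^*)$ is now a multiple of $x^*$. Hence $\theta(x^*)=\theta$, and Lemma \ref{key} reads
\[
d(F(x),x^*)\le d(x,x^*),\qquad d(F^M(x),x^*)\le\theta\,d(x,x^*)\qquad(x>0).
\]
Since $x^{(k)}$ is a multiple of $F^k(x^{(0)})$, this proves \eqref{rate}, and $x^{(k)}\to x^*$ by \eqref{coord}. Starting from any eigenvector in $\Delta_n$ produces a constant sequence, so that eigenvector is $x^*$.
\end{proof}

To identify the eigenvalue, we use the classical Collatz-Wielandt comparison; see \cite{cpz,yy} for tensors.

\begin{Lemma}\label{compare}
Let $T$ be any nonnegative tensor and $x>0$. Then $\beta_T(y)\le\alpha_T(x)$ for all $y>0$, and $|\nu|\le\alpha_T(x)$ for all nonempty $I\subseteq[n]$ and all $\nu\in\sigma(T_I)$.
\end{Lemma}

\begin{proof}
Suppose that $u\ge0$, $u\ne0$ and $Tu^{m-1}\ge b\,u^{[m-1]}$. Rescale $u$ so that $u\le x$ and $u_i=x_i$ for some $i$. Then
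\[
b\,x_i^{m-1}\le(Tu^{m-1})_i\le(Tx^{m-1})_i\le\alpha_T(x)\,x_i^{m-1},
\]
so $b\le\alpha_T(x)$. For the first claim, take $u=y$ and $b=\beta_T(y)$. For the second, let $(\nu,v)$ be an eigenpair of $T_I$, let $u$ be $|v|$ extended by zeros, and take $b=|\nu|$. The hypothesis on $u$ holds by the triangle inequality.
\end{proof}

\begin{Theorem}\label{irr}
Suppose that $T$ is weakly irreducible and $n\ge2$.
\begin{itemize}
\item[(i)] $T$ has exactly one eigenvector $x^*$ in $\Delta_n$. Its eigenvalue $\lambda_*$ is positive, and $|\nu|\le\lambda_*$ for all $\nu\in\sigma(T)$; that is, $\lambda_*=\rho(T)$.
\item[(ii)] $\min_{x>0}\alpha_T(x)=\lambda_*=\max_{x>0}\beta_T(x)$.
\item[(iii)] Algorithm \ref{algo} applied to $T+E$ converges to $x^*$ from every $x^{(0)}>0$. It satisfies \eqref{rate} with $M=n-1$ and a constant $\theta\in(0,1)$ depending only on $T$. Both $\alpha_{T+E}(x^{(k)})$ and $\beta_{T+E}(x^{(k)})$ tend to $\rho(T+E)=\rho(T)+1$.
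\end{itemize}
\end{Theorem}

\begin{proof}
The tensors $T$ and $T+E$ have the same eigenvectors, with eigenvalues differing by one. By \eqref{shift}, Theorem \ref{prim} applies to $T+E$ with $M=n-1$. This gives the existence and uniqueness of $x^*$, the convergence and the rate. Since $T$ is strictly nonnegative, $\lambda_*=\alpha_T(x^*)=\beta_T(x^*)>0$. Lemma \ref{compare} now gives the rest of (i), and (ii). The last claim of (iii) follows from the continuity of $\alpha_{T+E}$ and $\beta_{T+E}$ at $x^*$, and from (i) applied to $T+E$.
\end{proof}

\begin{Remark}
(i) Theorems \ref{prim} and \ref{irr} contain \cite[Theorems 4.1 and 4.2]{hhq}. There the constant $\theta$ is taken from \cite{n} after the sequence has been fixed. As noted in \cite[Section 5]{fgh}, the bound on the rate supplied by \cite{n} approaches one as $d(x^{(0)},x^*)$ grows. In \eqref{rate}, one pair $(\theta,M)$ serves all positive starting vectors. (ii) Minimizing the displacement is the usual proof of Edelstein's theorem on contractive maps of compact spaces \cite{ed}. Our space is not compact, and Lemma \ref{key} itself makes up for this.
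\end{Remark}

\section{From weakly irreducible blocks to a general nonnegative tensor}

In this section, $T$ is an arbitrary nonnegative tensor. We first describe the partition.

\begin{Definition}
A \emph{split} of $I\subseteq[n]$ is a pair $(J,K)$ of disjoint nonempty sets with union $I$ such that $G(T_I)_{jk}=0$ for all $j\in J$ and $k\in K$. Equivalently,
\begin{equation}\label{split}
j\in J,\quad i_2,\ldots,i_m\in I,\quad T_{ji_2\ldots i_m}>0\quad\Longrightarrow\quad i_2,\ldots,i_m\in J.
\end{equation}
A \emph{terminal partition} is one obtained from $\{[n]\}$ by repeatedly replacing a member by the two parts of a split, until no member has a split.
\end{Definition}

The process ends after at most $n-1$ splits. By the definition of a reducible matrix, $I$ has no split exactly when $T_I$ is weakly irreducible. So terminal partitions exist, and their members induce weakly irreducible tensors.

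The partition built in \cite[Theorem 5.2]{hhq} is terminal. Each step there replaces a set $I$ by sets $J_1,\ldots,J_l$ such that $G(T_I)$ vanishes on $J_p\times J_q$ for $p>q$. Passing to an induced tensor creates no new positive entry of $G$, so this step amounts to splitting off $J_l,J_{l-1},\ldots,J_2$ in turn.

The next lemma and the perturbation in its proof are due to Yang and Yang \cite{yy}. We derive it from Section 3.

\begin{Lemma}\label{weak}
The number $\rho(T)$ is an eigenvalue of $T$ with a nonnegative eigenvector, and $|\nu|\le\rho(T)$ for every eigenvalue $\nu$ of every induced tensor $T_I$.
\end{Lemma}

\begin{proof}
This is clear for $n=1$, so let $n\ge2$. Add $\varepsilon\in(0,1)$ to every entry of $T$. By Theorem \ref{prim}, the resulting tensor has an eigenpair $(\lambda_\varepsilon,x_\varepsilon)$ with $x_\varepsilon\in\Delta_n$; that is,
\[
Tx_\varepsilon^{m-1}+\varepsilon e=\lambda_\varepsilon x_\varepsilon^{[m-1]}.
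\]
Some entry of $x_\varepsilon$ is at least $1/n$, so the positive numbers $\lambda_\varepsilon$ are bounded. Along a sequence $\varepsilon\downarrow0$, the pairs therefore converge to an eigenpair $(\lambda,x)$ of $T$ with $\lambda\ge0$, $x\ge0$ and $e^{\top}x=1$. For $\nu\in\sigma(T_I)$, Lemma \ref{compare} gives $|\nu|\le\alpha_T(x_\varepsilon)\le\lambda_\varepsilon$, and so $|\nu|\le\lambda$. The case $I=[n]$ shows that $\lambda=\rho(T)$.
\end{proof}

We now arrive at the main theorem of \cite{hhq}. The weakly irreducible case is the case $s=1$.

\begin{Theorem}\label{main}
Let $T$ be a nonnegative tensor of order $m\ge2$ and dimension $n$, and let $\{I_1,\ldots,I_s\}$ be any terminal partition.
\begin{itemize}
\item[(a)] Each $T_{I_j}$ is weakly irreducible and has exactly one eigenvector $u^j$ in $\Delta_{|I_j|}$, whose eigenvalue is $\rho(T_{I_j})$. If $|I_j|=1$, this eigenvalue is the only entry of $T_{I_j}$. If $|I_j|\ge2$, then Algorithm \ref{algo} applied to $T_{I_j}+E$ converges from every positive starting vector to the eigenpair $(\rho(T_{I_j})+1,u^j)$, in the sense and at the rate of Theorem \ref{irr}(iii).
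\item[(b)] $\rho(T)=\max_{1\le j\le s}\rho(T_{I_j})$.
\item[(c)] If $T$ is symmetric and $j$ attains the maximum in (b), then $u^j$ extended by zeros is a nonnegative eigenvector of $T$ for $\rho(T)$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) This is immediate for $|I_j|=1$, and it is Theorem \ref{irr} for $|I_j|\ge2$.

(b) Let $(J,K)$ be a split of $I$, and let $(\nu,v)$ be an eigenpair of $T_I$. If $v(J)\ne0$, then $(\nu,v(J))$ is an eigenpair of $T_J$ by \eqref{split}. If $v(J)=0$, then $(\nu,v(K))$ is an eigenpair of $T_K$. (This alternative is the one used in \cite{hhq}.) Following the splits, we get $\sigma(T)\subseteq\bigcup_j\sigma(T_{I_j})$, and hence $\rho(T)\le\max_j\rho(T_{I_j})$. Lemma \ref{weak} gives the reverse inequality.

(c) We claim that, at every stage of the splitting, the indices of each positive entry of $T$ lie in a single member of the partition. This holds at the start. Suppose that the indices lie in $I$, and that $I$ is split into $(J,K)$. If one of them is in $J$, symmetry lets us put it first, and then all are in $J$ by \eqref{split}. Otherwise all are in $K$. This proves the claim.

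Now let $x$ be $u^j$ extended by zeros. For $i\in I_j$, the equation $(Tx^{m-1})_i=\rho(T)x_i^{m-1}$ holds by (a) and (b). For $i\notin I_j$, both sides vanish by the claim.
\end{proof}

\section{Conclusions and remarks}

We have reproved the convergence and partition theorems of Hu, Huang and Qi. The four results on nonlinear maps that supplied existence, uniqueness, convergence and the rate are replaced by inequality \eqref{sandwich} and one minimization. The argument also gives a convergence factor common to all positive starting vectors.

The factor $\theta$ is expressed through the eigenvector $x^*$, and we do not claim that it is sharp; for the asymptotic rate, see \cite[Corollary 5.2]{fgh}. Nor does our argument cover the full generality of \cite{gth,lins}. It would be interesting to know whether \eqref{sandwich} also shortens the proof of linear convergence in \cite{lins} for tensors with several independent positive eigenvectors.

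\begin{thebibliography}{99}

\bibitem{ag} M. Akian and S. Gaubert, Spectral theorem for convex monotone homogeneous maps, and ergodic control, \emph{Nonlinear Anal.} 52 (2003), 637--679.

\bibitem{bk} L. P. Belluce and W. A. Kirk, Fixed-point theorems for certain classes of nonexpansive mappings, \emph{Proc. Amer. Math. Soc.} 20 (1969), 141--146.

\bibitem{b} G. Birkhoff, Extensions of Jentzsch's theorem, \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.

\bibitem{cw} Z. Cao and S. Wang, Hilbert elasticity, arXiv:2612.40982.

\bibitem{cpz} K. C. Chang, K. Pearson and T. Zhang, Perron-Frobenius theorem for nonnegative tensors, \emph{Commun. Math. Sci.} 6 (2008), 507--520.

\bibitem{ed} M. Edelstein, On fixed and periodic points under contractive mappings, \emph{J. London Math. Soc.} 37 (1962), 74--79.

\bibitem{fgh} S. Friedland, S. Gaubert and L. Han, Perron-Frobenius theorem for nonnegative multilinear forms and extensions, \emph{Linear Algebra Appl.} 438 (2013), 738--749; arXiv:0905.1626.

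\bibitem{gg} S. Gaubert and J. Gunawardena, The Perron-Frobenius theorem for homogeneous, monotone functions, \emph{Trans. Amer. Math. Soc.} 356 (2004), 4931--4950.

\bibitem{gth} A. Gautier, F. Tudisco and M. Hein, The Perron-Frobenius theorem for multi-homogeneous mappings, arXiv:1801.05034; A unifying Perron-Frobenius theorem for nonnegative tensors via multi-homogeneous maps, arXiv:1801.04215.

\bibitem{hhq} S. Hu, Z.-H. Huang and L. Qi, Finding the spectral radius of a nonnegative tensor, arXiv:1111.2138 (whose numbering we use). See also: Strictly nonnegative tensors and nonnegative tensor partition, \emph{Sci. China Math.} 57 (2014), 181--195.

\bibitem{lins} B. Lins, Convergence of iterates in nonlinear Perron-Frobenius theory, arXiv:2207.14098.

\bibitem{lzi} Y. Liu, G. Zhou and N. F. Ibrahim, An always convergent algorithm for the largest eigenvalue of an irreducible nonnegative tensor, \emph{J. Comput. Appl. Math.} 235 (2010), 286--292.

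\bibitem{mop} A. Mustafin, A. Olshevsky and I. Ch. Paschalidis, On value iteration convergence in connected MDPs, arXiv:2406.09592.

\bibitem{nqz} M. Ng, L. Qi and G. Zhou, Finding the largest eigenvalue of a nonnegative tensor, \emph{SIAM J. Matrix Anal. Appl.} 31 (2009), 1090--1099.

\bibitem{n} R. D. Nussbaum, Hilbert's projective metric and iterated nonlinear maps, \emph{Mem. Amer. Math. Soc.} 75 (1988), no. 391.

\bibitem{sf} P. J. Schweitzer and A. Federgruen, Geometric convergence of value-iteration in multichain Markov decision problems, \emph{Adv. Appl. Probab.} 11 (1979), 188--217.

\bibitem{yy} Y. Yang and Q. Yang, Further results for Perron-Frobenius theorem for nonnegative tensors, \emph{SIAM J. Matrix Anal. Appl.} 31 (2010), 2517--2530.

\end{thebibliography}
\end{document}
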